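\documentclass[11pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Proof of the Rate Region for Secret Key-based Identification and Authentication with a Privacy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kittichokechai and Caire determined the tradeoff between identification rate, compression rate, information leakage and secret key rate in a database exposed to a passive adversary with side information. We give a short, self-contained proof of their theorem, including the converse and the cardinality bounds. The setting is theirs: finite memoryless sources, weak secrecy, and key alphabets of bounded rate (a convention that their converse uses tacitly and that the theorem requires). The encoder samples the auxiliary sequences exactly, by a race of exponential random variables, and then hashes them. One elementary lemma on lists replaces layered codebooks, typicality and approximation in total variation. The converse reduces at its first step to a single user. We also show by a binary example that the companion statement for an active adversary, in the arXiv text of the same paper, does not hold in general.
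\end{abstract}

\section{Introduction}\label{sec:introduction}

A database serves $K$ users. At enrollment, the data $X^n(w)$ of user $w$, for instance a biometric reading, is turned into a stored description $M(w)$ and a secret key $S(w)$. Later an unknown user $W$ supplies a noisy reading $Y^n$, from which the system must recover both $W$ and $S(W)$ with the help of the stored descriptions. An adversary reads the whole database and has its own noisy reading $Z^n$ of the same user. Kittichokechai and Caire \cite{KC} posed two problems for this system.
\begin{itemize}
\item[1)] Against a passive adversary, one asks for many users, short descriptions, little leakage about $X^n(W)$, and long keys that stay secret. The main theorem of \cite{KC} gives the optimal tradeoff in single-letter form.
\item[2)] Against an active adversary, who submits a forged reading, the requirements on the key are replaced by an exponential bound on the probability that the forgery is accepted.
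\end{itemize}
The purpose of this paper is a simpler proof of the theorem for the first problem. All references to \cite{KC} are to its arXiv text.

\subsection*{Related Work}

The model joins secret key generation \cite{AC,CN} with identification from a compressed database \cite{Tuncel}, and extends the work of Ignatenko and Willems \cite{IW}. Achievability is proved in \cite{KC} with a superposition codebook divided into bins and subbins. The analysis uses the covering and packing lemmas, three typicality estimates for $n$-letter entropies, and an expurgation of users.

Later work on neighboring models uses the output statistics of random binning \cite{YAG}. Yachongka and Yagi \cite{YY} treat many users without $Z^n$, and G\"unl\"u, Schaefer and Poor \cite{GSP} treat one user with $Z^n$. That method adds public bin indices, shows that they are nearly independent of the source, and approximates one protocol by another in total variation. Likelihood encoding for key generation \cite{LCV} relies on a similar approximation. The papers \cite{YY,GSP} obtain strong secrecy, which is also reported for identification with a passive adversary in \cite{Koyanagi}. Here the secrecy criterion is that of \cite{KC}.

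The tools used below are not new. Sampling with shared randomness, listing the receiver's candidates, and singling one out by hashing is the method of Braverman and Rao \cite{BR}. The exponential race is the finite case of the Poisson functional representation of Li and El Gamal \cite{LE}. Li and Anantharam \cite{LA} made it a general replacement for covering and packing, and their method has been applied to key generation \cite{HSK}. Lemma~\ref{lemma:list} is a threshold version of these ideas. Proving secrecy by letting the adversary decode with the help of the key goes back to Wyner \cite{Wyner} and is also done in \cite{KC}. The auxiliary variables in our converse are the single-user versions of those in \cite{KC}, and Lemma~\ref{lemma:single} is the standard single-letterization of Csisz\'ar and K\"orner \cite{CK}.

\subsection*{Contribution and Organization}

Section~\ref{sec:passive} proves the theorem. The simplification has three sources.
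\begin{itemize}
\item The bounds on compression, leakage and key rate can be written with the exponents of four lists, all supplied by one lemma. The code needs no superposition structure and no auxiliary public indices.
\item On average over the code, the auxiliary sequences are exactly i.i.d. No $n$-letter quantity has to be estimated by typicality or by continuity of entropy, and leakage, key rate and key secrecy all follow from two list sizes.
\item In the converse, the number of users is accounted for by one inequality, which is satisfied by some single user. The rest of the argument involves neither the user index nor the database.
\end{itemize}
Apart from basic properties of entropy and of the exponential distribution, we use only Fano's inequality, the weak law of large numbers and Carath\'eodory's theorem. No coding theorem is quoted. Section~\ref{sec:active} explains why we do not prove the companion statement \cite[Theorem 2]{KC}: it has a binary counterexample.

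\textit{Notation}: Logarithms are in base two, $[1:N]=\{1,\dots,N\}$, $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$. Markov chains are written $A-B-T$. Once a single-letter joint distribution is fixed, $P(a^n|b^n)$ stands for $\prod_i P_{A|B}(a_i|b_i)$, and similarly for $P(a^n)$.

\section{Secret Key-based Identification/Authentication with a Passive Adversary}\label{sec:passive}

\subsection{Problem Formulation}

Fix a distribution $P_{X,Y,Z}$ on finite alphabets. The sequences $X^n(w)$, $w\in[1:K]$, are independent, and each is i.i.d.\ $P_X$. When user $w$ is present, $(Y^n,Z^n)$ is obtained by passing $X^n(w)$ through the memoryless channel $P_{Y,Z|X}$.

\begin{definition}
A \emph{code} of length $n$ has one encoder for each user and a decoder. Encoder $w$ maps $X^n(w)$, possibly using private randomness, to a pair $(M(w),S(w))$ in a finite set $\mathcal M\times\mathcal S$. The decoder maps $Y^n$ and the database $\bar M=(M(1),\dots,M(K))$ to $(\hat W,\hat S)\in[1:K]\times\mathcal S$. \hfill$\lozenge$
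\end{definition}

\begin{definition}\label{def:ach}
A tuple $(R_I,R_C,L,R_S)\in\mathbb R_+^4$ is \emph{achievable} if there is a constant $c$ with the following property. For every $\delta>0$ and all large $n$, some code with $\log|\mathcal S|\le cn$ satisfies, whichever user $w$ is present,
\begin{align*}
\PP\big((\hat W,\hat S)\ne(w,S(w))\big)&\le\delta, &
\log K&\ge n(R_I-\delta),\\
\log|\mathcal M|&\le n(R_C+\delta), &
I(X^n(w);\bar M,Z^n)&\le n(L+\delta),\\
I(S(w);\bar M,Z^n)&\le n\delta, &
H(S(w))&\ge n(R_S-\delta).
\end{align*}
The closure of the set of achievable tuples is denoted by $\mathcal R_1$. \hfill$\lozenge$
\end{definition}

We write $X^n,M,S$ for the variables of the user who is present. For a fixed code, the other descriptions are independent of $(X^n,M,S,Y^n,Z^n)$. Hence $\bar M$ can be replaced by $M$ in the two leakage constraints, in $I(\bar M;Y^n)$ and in $H(S|\bar M,Y^n)$. We do so without further comment.

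\subsection{Results}

\begin{theorem}[Kittichokechai and Caire {\cite[Theorem 1]{KC}}]\label{theorem:main}
A tuple $(R_I,R_C,L,R_S)\in\mathbb R_+^4$ belongs to $\mathcal R_1$ if and only if
\begin{align}
R_I&\le I(Y;U),\label{eq:RI}\\
R_C&\ge R_I+I(X;V|Y),\label{eq:RC}\\
L&\ge I(X;V,Y)-I(X;Y|U)+I(X;Z|U),\label{eq:L}\\
R_S&\le I(V;Y|U)-I(V;Z|U)\label{eq:RS}
\end{align}
for some $U-V-X-(Y,Z)$ with $|\mathcal U|\le|\mathcal X|+4$ and $|\mathcal V|\le(|\mathcal X|+4)(|\mathcal X|+2)$. \hfill$\square$
\end{theorem}

\begin{remark}[The key alphabet]
The condition $\log|\mathcal S|\le cn$ is not written in \cite{KC}, but a bound of this kind is used there when Fano's inequality is applied to the key. Without one, the statement is false. Indeed, let each encoder replace its key, with probability $1/n$, by $n^3$ fresh random bits. The error probability grows by at most $1/n$, neither leakage grows, and $H(S)\ge n^2$, so every $R_S$ would be achievable. Our converse uses the condition only in that same application of Fano's inequality.
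\end{remark}

\begin{remark}[Two forms of the bounds]\label{remark:forms}
For $T\in\{Y,Z\}$ and any $A-X-(Y,Z)$, put
\[
\alpha_T=I(X;U|T),\qquad \beta_T=I(X;V|U,T),\qquad D(A)=I(A;Y)-I(A;Z).
\]
Since $I(X;A|T)=I(X;A)-I(A;T)$, we have
\begin{equation}\label{eq:D}
I(X;A|Z)=I(X;A|Y)+D(A).
\end{equation}
The chain $U-V-X-T$ also gives $I(X;V|T)=\alpha_T+\beta_T$, $I(X;T|U)=I(X;T)-I(U;T)$ and $I(V;T|U)=I(V;T)-I(U;T)$. Thus \eqref{eq:RC}--\eqref{eq:RS} read
\begin{alignat}{2}
R_C&\ge R_I+I(X;V|Y) &&=R_I+\alpha_Y+\beta_Y,\label{eq:RC2}\\
L&\ge I(X;Z)+I(X;V|Y)+D(U) &&=I(X;Z)+\alpha_Z+\beta_Y,\label{eq:L2}\\
R_S&\le D(V)-D(U) &&=\beta_Z-\beta_Y.\label{eq:RS2}
\end{alignat}
The converse produces the middle expressions. The code achieves those on the right, where $\alpha_T$ and $\beta_T$ are the exponents of the lists in which an observer of $T^n$ can locate first $U^n$ and then $V^n$.
\end{remark}

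\begin{IEEEproof}[Proof of Theorem \ref{theorem:main}]

\textbf{Achievability}: We use the following lemma, proved in Appendix~\ref{app:list}.

\begin{lemma}\label{lemma:list}
Let $A-B-T$ have finite alphabets, let $\epsilon>0$, and put $N=2^{n(I(A;B|T)+\epsilon)}$. Let $(B^n,T^n)$ be i.i.d.\ $P_{B,T}$. Independently, draw i.i.d.\ exponential variables $\xi(a^n)$, $a^n\in\mathcal A^n$, of mean one. Define
\[
A^n=\argmin_{a^n}\frac{\xi(a^n)}{P(a^n|B^n)},\qquad
\Lc=\{a^n:\ \xi(a^n)\le N P(a^n|T^n)\},
\]
where division by zero gives $+\infty$. Then
\begin{itemize}
\item[(i)] $(A^n,B^n,T^n)$ is i.i.d.\ $P_{A,B,T}$;
\item[(ii)] $\EE|\Lc|\le N$, and $\PP(A^n\notin\Lc)\to0$ as $n\to\infty$.
\end{itemize}
\end{lemma}

Fix $U,V$, a nonnegative tuple satisfying \eqref{eq:RI}--\eqref{eq:RS}, and $\epsilon>0$. Note that $\beta_Z-\beta_Y\ge R_S\ge0$. Set
\[
K=\lceil2^{n(R_I-2\epsilon)}\rceil,\quad
N_1=\lceil K2^{n(\alpha_Y+2\epsilon)}\rceil,\quad
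N_2=\lceil2^{n(\beta_Y+2\epsilon)}\rceil,\quad
N_3=\lceil2^{n(\beta_Z-\beta_Y)}\rceil,
\]
and take $\mathcal M=[1:N_1]\times[1:N_2]$ and $\mathcal S=[1:N_3]$. The identification rate is at least $R_I-2\epsilon$. The compression rate is at most $R_C+4\epsilon+o(1)$ by \eqref{eq:RC2}, and $\log|\mathcal S|\le n\log|\mathcal X|+1$.

1) \emph{Code generation:} Draw exponential variables $\xi(u^n)$, $u^n\in\mathcal U^n$, and $\xi'(v^n)$, $v^n\in\mathcal V^n$, of mean one. Draw uniformly random maps $h_1:\mathcal U^n\to[1:N_1]$, $h_2:\mathcal V^n\to[1:N_2]$ and $h_3:\mathcal V^n\to[1:N_3]$. All draws are independent. The collection $C=(\xi,\xi',h_1,h_2,h_3)$ is common to all users.

2) \emph{Enrollment:} The encoder of user $w$ computes
\[
U^n(w)=\argmin_{u^n}\frac{\xi(u^n)}{P(u^n|X^n(w))},\qquad
V^n(w)=\argmin_{v^n}\frac{\xi'(v^n)}{P(v^n|U^n(w),X^n(w))},
\]
and outputs
\[
M(w)=(M_1(w),M_2(w))=\big(h_1(U^n(w)),h_2(V^n(w))\big),\qquad S(w)=h_3(V^n(w)).
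\]

Let user $w$ be present, and drop its index. Probabilities include the randomness of $C$. Apply Lemma~\ref{lemma:list}(i) to $U-X-(Y,Z)$ and then to $V-(U,X)-(Y,Z)$. The second application is valid because $\xi'$ is independent of $(U^n,X^n,Y^n,Z^n)$. We obtain that
\begin{equation}\label{eq:iid}
(U^n,V^n,X^n,Y^n,Z^n)\ \text{ is i.i.d.\ } P_{U,V,X,Y,Z}.
\end{equation}
For $T\in\{Y,Z\}$ define the lists
\begin{align*}
\Lc_T&=\{u^n:\ \xi(u^n)\le2^{n(\alpha_T+\epsilon)}P(u^n|T^n)\},\\
\Lc'_T&=\{v^n:\ \xi'(v^n)\le2^{n(\beta_T+\epsilon)}P(v^n|U^n,T^n)\}.
\end{align*}
Lemma~\ref{lemma:list}(ii), applied to $U-X-T$ and to $V-(U,X)-(U,T)$, gives
\begin{equation}\label{eq:lists}
\EE|\Lc_T|\le2^{n(\alpha_T+\epsilon)},\qquad
\EE|\Lc'_T|\le2^{n(\beta_T+\epsilon)},\qquad
\PP(U^n\in\Lc_T,\ V^n\in\Lc'_T)\to1.
\end{equation}
The maps $h_1,h_2,h_3$ are independent of the lists and of the sequences of all users.

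3) \emph{Identification/Authentication:} Call $u^n$ \emph{plausible} if
\[
P(u^n|Y^n)>2^{n(I(Y;U)-\epsilon)}P(u^n).
\]
The decoder searches for a unique pair $(\hat w,\hat u^n)$ such that $\hat u^n$ is a plausible element of $\Lc_Y$ and $h_1(\hat u^n)=M_1(\hat w)$. It forms $\Lc'_Y$ with $\hat u^n$ in place of $U^n$, and searches it for a unique $\hat v^n$ with $h_2(\hat v^n)=M_2(\hat w)$. It outputs $(\hat w,h_3(\hat v^n))$, or $(1,1)$ if either search fails.

\textit{Error analysis}: Consider the events
\begin{align*}
F_0&:\ U^n\notin\Lc_Y,\text{ or } V^n\notin\Lc'_Y,\text{ or $U^n$ is not plausible};\\
F_1&:\ h_1(u^n)=M_1(w')\text{ for some $w'\in[1:K]$ and }u^n\in\Lc_Y\setminus\{U^n(w')\};\\
F_2&:\ U^n(w')\text{ is plausible for some }w'\ne w;\\
F_3&:\ h_2(v^n)=M_2\text{ for some }v^n\in\Lc'_Y\setminus\{V^n\}.
\end{align*}
If none occurs, the first search finds exactly $(w,U^n)$ and the second finds exactly $V^n$, so the output is correct. By \eqref{eq:iid}, \eqref{eq:lists} and the law of large numbers, $\PP(F_0)\to0$. The union bound gives
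\[
\PP(F_1)\le K\,\EE|\Lc_Y|/N_1\le2^{-n\epsilon},\qquad
\PP(F_3)\le\EE|\Lc'_Y|/N_2\le2^{-n\epsilon}.
\]
For $w'\ne w$, the sequence $U^n(w')$ is i.i.d.\ $P_U$. Being a function of $(X^n(w'),\xi)$, it is independent of $Y^n$. For each value of $Y^n$, the sum of $P(u^n)$ over plausible $u^n$ is at most $2^{-n(I(Y;U)-\epsilon)}$. Hence, by \eqref{eq:RI},
\[
\PP(F_2)\le(K-1)2^{-n(I(Y;U)-\epsilon)}\le2^{-n\epsilon}.
\]

\textit{Information leakage analysis}: If a list $\Lc\subseteq\mathcal A^n$ is determined by $G$, then conditioning on the indicator of $\{A^n\in\Lc\}$ and applying Jensen's inequality gives the list form of Fano's inequality,
\begin{equation}\label{eq:listfano}
H(A^n|G)\le1+\log(1+\EE|\Lc|)+\PP(A^n\notin\Lc)\,n\log|\mathcal A|.
\end{equation}
The list $\Lc_Z$ is determined by $(Z^n,C)$, so
\begin{equation}\label{eq:public}
H(U^n,M_2|Z^n,C)\le H(U^n|Z^n,C)+\log N_2\le n(\alpha_Z+\beta_Y+3\epsilon)+o(n).
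\end{equation}
Now $C$ is independent of $(X^n,Z^n)$, and $M$ is a function of $(U^n,M_2,C)$. Therefore, by \eqref{eq:L2},
\begin{equation}\label{eq:leak}
I(X^n;M,Z^n|C)\le nI(X;Z)+H(U^n,M_2|Z^n,C)\le n(L+3\epsilon)+o(n).
\end{equation}

\textit{Key rate and key leakage analysis}: The list $\{v^n\in\Lc'_Z: h_2(v^n)=M_2,\ h_3(v^n)=S\}$ contains $V^n$ whenever $\Lc'_Z$ does. Its expected size is at most $1+\EE|\Lc'_Z|/(N_2N_3)\le2$. By \eqref{eq:listfano},
\begin{equation}\label{eq:residual}
H(V^n|U^n,M_2,S,Z^n,C)=o(n).
\end{equation}
It follows that
\begin{align*}
n(\alpha_Z+\beta_Z)&\overset{(a)}{=}I(X^n;U^n,V^n|Z^n)\le I(X^n;U^n,V^n,C|Z^n)\\
&\overset{(b)}{\le}H(U^n,V^n|Z^n,C)\\
&\le H(U^n,M_2|Z^n,C)+H(S|U^n,M_2,Z^n,C)+H(V^n|U^n,M_2,S,Z^n,C)\\
&\overset{(c)}{\le}n(\alpha_Z+\beta_Y+3\epsilon)+H(S|M,Z^n,C)+o(n).
\end{align*}
Here $(a)$ is due to \eqref{eq:iid}, and $(b)$ to $I(X^n;C|Z^n)=0$. Step $(c)$ uses \eqref{eq:public}, \eqref{eq:residual} and the fact that $(U^n,M_2,C)$ determines $M$. Thus
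\begin{equation}\label{eq:key}
H(S|M,Z^n,C)\ge\log N_3-3n\epsilon-o(n).
\end{equation}

\textit{Choice of a code}: For each realization of $C$, let $p$ be the conditional probability of $F_0\cup\dots\cup F_3$, and let
\[
\ell=\tfrac1nI(X^n;M,Z^n),\qquad d=\tfrac1n\big(\log N_3-H(S|M,Z^n)\big),
\]
both computed for that realization. These three numbers are nonnegative. They do not depend on $w$, since all users have the same encoder. By the error analysis, \eqref{eq:leak} and \eqref{eq:key}, for large $n$ we have $\EE\ell\le L+4\epsilon$ and $\EE(p+d)\le4\epsilon$. Some realization therefore satisfies
\[
\ell+(p+d)/\sqrt\epsilon\le L',\qquad\text{where } L'=L+4\epsilon+4\sqrt\epsilon.
\]
For this code, $\ell\le L'$ and $p+d\le L'\sqrt\epsilon$. Moreover $I(S;M,Z^n)\le nd$, and $H(S)\ge\log N_3-nd\ge n(R_S-d)$ by \eqref{eq:RS2}. Given $\delta$, all conditions of Definition~\ref{def:ach} hold once $\epsilon$ is small enough.

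\medskip
\textbf{Converse}: We use the following lemma, proved in Appendix~\ref{app:single}.

\begin{lemma}\label{lemma:single}
Let $(X^n,Y^n,Z^n)$ be i.i.d.\ and let $A-X^n-(Y^n,Z^n)$, with $A$ finite. Let $Q$ be uniform on $[1:n]$ and independent of these variables. Put $A^*=(Q,A,Z^{Q-1},Y_{Q+1}^n)$ and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. Then $A^*-X-(Y,Z)$, and
\begin{itemize}
\item[(i)] $I(A;Y^n)\le nI(A^*;Y)$;
\item[(ii)] $I(A;Y^n)-I(A;Z^n)=nD(A^*)$;
\item[(iii)] $I(A;X^n|Y^n)\ge nI(A^*;X|Y)$.
\end{itemize}
\end{lemma}

Take an achievable tuple, $\delta\in(0,1)$, and a code as in Definition~\ref{def:ach} with $n\ge1/\delta$. Constants in $O(\delta)$ depend only on $R_I$ and $c$. Let the user $W$ be uniform on $[1:K]$. Then $W$ is independent of $\bar M$, and it is also independent of $Y^n$. By Fano's inequality,
\[
(1-\delta)\log K-1\le I(W;Y^n|\bar M)\le I(W,\bar M;Y^n)=\frac1K\sum_{w=1}^KI(M(w);Y^n|W=w).
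\]
Fix a user whose term in the sum is largest, and let this user be present from now on. Its description and key satisfy
\begin{equation}\label{eq:fano}
I(M;Y^n)\ge n(R_I-O(\delta)),\qquad H(S|M,Y^n)\le1+\delta cn=nO(\delta),
\end{equation}
the second bound again by Fano's inequality.

Set $U=M^*$ and $V=(M,S)^*$, with the same $Q$. Since $U$ is a function of $V$, we have $U-V-X-(Y,Z)$. Parts (i) and (iii) of Lemma~\ref{lemma:single}, with \eqref{eq:fano}, give $R_I\le I(Y;U)+O(\delta)$ and
\[
I(M;X^n|Y^n)\ge I(M,S;X^n|Y^n)-H(S|M,Y^n)\ge n\big(I(X;V|Y)-O(\delta)\big).
\]
The other three bounds follow from this inequality, \eqref{eq:fano} and part (ii). For the compression rate,
\[
n(R_C+\delta)\ge I(M;X^n)=I(M;Y^n)+I(M;X^n|Y^n)\ge n\big(R_I+I(X;V|Y)-O(\delta)\big).
\]
For the leakage, identity \eqref{eq:D} applied to $M-X^n-(Y^n,Z^n)$ gives
\begin{align*}
n(L+\delta)&\ge nI(X;Z)+I(M;X^n|Z^n)=nI(X;Z)+I(M;X^n|Y^n)+nD(U)\\
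&\ge n\big(I(X;Z)+I(X;V|Y)+D(U)-O(\delta)\big).
\end{align*}
For the key rate,
\begin{align*}
n(R_S-2\delta)\le H(S|M,Z^n)&=I(S;Y^n|M)-I(S;Z^n|M)+H(S|M,Y^n)\\
&\le n\big(D(V)-D(U)+O(\delta)\big).
\end{align*}

By Remark~\ref{remark:forms}, the inequalities \eqref{eq:RI}--\eqref{eq:RS} hold up to $O(\delta)$. Appendix~\ref{app:card} reduces $\mathcal U$ and $\mathcal V$ to the stated sizes without changing any of the four bounds. On these alphabets the admissible distributions form a compact set, on which the bounds are continuous. A limit point as $\delta\to0$ therefore satisfies \eqref{eq:RI}--\eqref{eq:RS} exactly. The same compactness shows that the region they define is closed, so it contains $\mathcal R_1$.
\end{IEEEproof}

\section{Identification/Authentication with an Active Adversary}\label{sec:active}

Nothing in this section is needed for Theorem~\ref{theorem:main}.

\subsection{Problem Formulation}

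An active adversary feeds the decoder a sequence $\tilde y^n(\bar M,Z^n)$ instead of $Y^n$. It succeeds if the output satisfies $\hat S=S(\hat W)$. The maximum false acceptance probability (mFAP) is the success probability of the best map $\tilde y^n$. The region $\mathcal R_2$ of tuples $(R_I,R_C,L,E)$ is defined like $\mathcal R_1$, with the conditions on key size, key rate and key leakage replaced by $\mathrm{mFAP}\le2^{-n(E-\delta)}$. According to \cite[Theorem 2]{KC}, this region is given by \eqref{eq:RI}--\eqref{eq:RS} with $E$ in place of $R_S$.

\subsection{Result}

An exponentially rare event in which $Z^n$ is unusually accurate has no effect on the key rate, but it can dominate the mFAP. See \cite{KCL} for deception exponents with side information in a related model.

\begin{proposition}
Let $X$ be a uniform bit, $Y=X$, and $Z=X\oplus B$, where $B\sim\mathrm{Bernoulli}(1/4)$ is independent of $X$. Every tuple in $\mathcal R_2$ has $E\le\log(4/3)<0.42$. On the other hand, \eqref{eq:RI}--\eqref{eq:RS} allow a last coordinate equal to $H(B)>0.81$. \hfill$\square$
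\end{proposition}

\begin{IEEEproof}
Let the adversary submit $Z^n$. The event that $B^n$ is all zero has probability $(3/4)^n$. It is independent of the event that the decoder is correct on the genuine reading $Y^n=X^n(W)$, which has probability at least $1-\delta$. When both occur, $Z^n=Y^n$ and the adversary succeeds. Hence $\mathrm{mFAP}\ge(1-\delta)(3/4)^n$, which proves the first claim. For the second, take $U$ constant and $V=X$. The tuple $(0,0,1-H(B),H(B))$ then satisfies \eqref{eq:RI}--\eqref{eq:RS}.
\end{IEEEproof}

\section{Conclusion}

The region of Kittichokechai and Caire for a passive adversary is achieved by two exponential races and three hash functions, with one deterministic encoder shared by all users. The two lists available from $Y^n$ give reliability, and the two lists available from $Z^n$ give privacy and weak secrecy. The converse is a single-user argument with the one additional constraint that $I(M;Y^n)$ is at least about $nR_I$. For an active adversary with side information, the best false acceptance exponent can be smaller than the best key rate. We have not determined $\mathcal R_2$.

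\appendices

\section{Proof of Lemma \ref{lemma:list}}\label{app:list}

Given $(B^n,T^n)$, the finite ratios $\xi(a^n)/P(a^n|B^n)$ are independent exponential variables whose rates $P(a^n|B^n)$ sum to one. Their minimum $\tau$ is therefore exponential with mean one, and it is attained at $a^n$ with probability $P(a^n|B^n)$. This proves (i).

Since $\PP(\xi(a^n)\le s)\le s$ and $\xi$ is independent of $T^n$, we have $\EE|\Lc|\le\EE\sum_{a^n}NP(a^n|T^n)=N$. Finally, $\xi(A^n)=\tau P(A^n|B^n)$, so $A^n\in\Lc$ exactly when
\[
\frac{\log\tau}{n}+\frac1n\sum_{i=1}^n\log\frac{P_{A|B}(A_i|B_i)}{P_{A|T}(A_i|T_i)}\le I(A;B|T)+\epsilon.
\]
By (i) and the law of large numbers, the left side tends in probability to $H(A|T)-H(A|B)=I(A;B|T)$. This proves (ii). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lemma:single}}\label{app:single}

Put $G_i=(A,Z^{i-1},Y_{i+1}^n)$, so that $A^*=(Q,G_Q)$. The channel is memoryless, so $G_i-X_i-(Y_i,Z_i)$ with the same $P_{Y,Z|X}$ for each $i$. This gives the Markov chain. As $Q$ is independent of $(X,Y,Z)$, the averages over $i$ of $I(G_i;Y_i)$, $I(G_i;Z_i)$ and $I(G_i;X_i|Y_i)$ are $I(A^*;Y)$, $I(A^*;Z)$ and $I(A^*;X|Y)$. Each of the following steps uses the chain rule and the independence of the triples $(X_i,Y_i,Z_i)$.

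(i) We have $I(A;Y^n)=\sum_iI(A,Y_{i+1}^n;Y_i)\le\sum_iI(G_i;Y_i)$.

(ii) Cancelling the common term $I(A;Z^{i-1},Y_{i+1}^n)$ gives
\[
I(A;Z^{i-1},Y_i^n)-I(A;Z^i,Y_{i+1}^n)=I(G_i;Y_i)-I(G_i;Z_i).
\]
Summed over $i$, the left side telescopes to $I(A;Y^n)-I(A;Z^n)$.

(iii) Since $I(A;Z^n|X^n,Y^n)=0$,
\begin{align*}
I(A;X^n|Y^n)=I(A;X^n,Z^n|Y^n)&=\sum_iI(G_i,X^{i-1},Y^{i-1};X_i,Z_i|Y_i)\\
&\ge\sum_iI(G_i;X_i|Y_i).\tag*{$\blacksquare$}
\end{align*}

\section{Cardinality Bounds in Theorem \ref{theorem:main}}\label{app:card}

This is the usual support argument \cite{CK}. By Carath\'eodory's theorem, the mean of an $\mathbb R^k$-valued function on a finite probability space is also its mean under some distribution supported on at most $k+1$ points.

Write the joint distribution as $P_UP_{V|U}P_{X|V}P_{Y,Z|X}$. We change only the first two factors, so the Markov chain is kept. By Remark~\ref{remark:forms}, it suffices to preserve $P_X$, $H(X|V,Y)$, $H(Z|V)-H(Y|V)$, $H(Y|U)$ and $H(Z|U)$. Represent a distribution on $\mathcal X$ by $|\mathcal X|-1$ coordinates, and let
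\[
\phi(v)=\big(P_{X|V=v},\ H(X|Y,V=v),\ H(Z|V=v)-H(Y|V=v)\big)\in\mathbb R^{|\mathcal X|+1}.
\]
For each $u$, replace $P_{V|U=u}$ by a distribution on at most $|\mathcal X|+2$ points with the same mean of $\phi$. This keeps $P_{X|U=u}$, and hence keeps
\[
\psi(u)=\big(\EE[\phi(V)|U=u],\ H(Y|U=u),\ H(Z|U=u)\big)\in\mathbb R^{|\mathcal X|+3}.
\]
Then replace $P_U$ by a distribution on at most $|\mathcal X|+4$ points with the same mean of $\psi$. That mean consists of exactly the quantities to be preserved, and $V$ now takes at most $(|\mathcal X|+4)(|\mathcal X|+2)$ values. \hfill$\blacksquare$

\end{document}
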